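# Average-Case Hardness of Expected Network Outputs from Feynman Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected output of a given width-$n$ multilayer perceptron (MLP) over Gaussian inputs can be estimated to accuracy $\varepsilon$ by sampling in time $O(n^2/\varepsilon^2)$. For randomly initialized weights, recent methods based on finite-width expansions are faster than sampling. This raises the question whether the dependence on $1/\varepsilon$ can be made polylogarithmic. We answer it in the negative, under worst-case complexity assumptions. We design a small group of neurons for which a single Feynman diagram survives. Its value is the number of solutions of an arbitrary constraint satisfaction problem. A layer-wise power counting shows that this value can be recovered from networks whose weights are statistically close to random. For ReLU MLPs with any fixed number $L\ge2$ of hidden layers, accuracy $\exp(-n^\delta)$ on 99% of initializations is therefore #P-hard for every $\delta>0$. Under the randomized exponential time hypothesis, accuracy $n^{-\kappa}$ requires time $n^{\Omega(\kappa/\log\kappa)}$, also for GeLU and sigmoid networks. The exponent of sampling is thus optimal up to a factor $O(\log\kappa)$.

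## 1 Introduction

The expected output of a neural network $f_W$ is $F(W)=\mathbb E_x[f_W(x)]$, where the weights $W$ are fixed and the input $x$ is standard Gaussian. It is the simplest example of a population loss. Such quantities are almost always computed by sampling, which needs $O(\varepsilon^{-2})$ forward passes for accuracy $\varepsilon$.

Wide networks at initialization are close to Gaussian, and this can be used to do better. Wu et al. (2026) propagate cumulants through the layers of a given random MLP. For polynomial activations and inverse-polynomial $\varepsilon=O(1/n)$, they prove that time $O(n/\varepsilon^2)$ suffices, and they observe similar gains numerically for ReLU. They liken their method to a rapidly convergent series for an integral. It has remained open how large the gain over sampling can be. Could one reach time $\mathrm{poly}(n,\log(1/\varepsilon))$, or at least every inverse-polynomial accuracy within one fixed polynomial time?

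Worst-case hardness does not answer this, since random weights are exactly what makes the fast methods work. The usual route from the worst case to the average case interpolates a low-degree polynomial. For ReLU, however, $F$ is not a polynomial. Moreover, an interpolation of degree $D$ costs a factor $n^{O(D)}$ in accuracy, so at inverse-polynomial accuracy only bounded degree is affordable.

Our approach has parallels with the Feynman rules of Guillen, Misof and Gerken (2025). There, each layer contributes a Gaussian expectation value, the propagator. Finite-width effects act on it as derivatives, at a definite cost in powers of $1/n$, and all lines meeting in a propagator share one summed neural index. Both features have analogues here. The shared index turns a diagram into a sum over labellings with local constraints, which can encode a hard counting problem. The power counting makes $F$ close to a polynomial of low degree along a suitable path, which joins a random network to one containing that diagram.

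The contributions of this article are:

- We prove a worst-case to average-case reduction. An estimator with error $n^{-Cm}$ on 99% of random networks counts the solutions of every binary constraint satisfaction problem with $m$ constraints (Theorem 5). This holds at every fixed depth $L\ge2$ and for a broad class of activations.
- For ReLU, we deduce that accuracy $\exp(-n^\delta)$ is #P-hard on average (Theorem 6). The depth threshold is sharp, since $F$ has a closed form for $L=1$.
- Under the randomized exponential time hypothesis, we show that the best running-time exponent for accuracy $n^{-\kappa}$ lies between $\Omega(\kappa/\log\kappa)$ and $2\kappa+2$ (Theorem 7).

## 2 Related Work

Layer-wise finite-width expansions were developed by Yaida (2020), Roberts, Yaida and Hanin (2022) and Hanin (2024). Diagrammatic versions appear in Dyer and Gur-Ari (2020), Banta et al. (2024) and Guillen et al. (2025). These works average over the weights. The estimation problem for a given random network is due to Wu et al. (2026). We know of no previous computational lower bound for it.

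Worst-case to average-case reductions by interpolation go back to Lipton (1991), and Gemmell and Sudan (1992) combined them with Berlekamp–Welch decoding. They have been applied to Gaussian permanents (Aaronson and Arkhipov, 2013), to exact spin-glass partition functions (Gamarnik and Kızıldağ, 2021) and to exact clique counts (Boix-Adserà et al., 2019). Closest in technique are Bouland et al. (2021), who decode in the presence of small real errors, and Bouland et al. (2025), who dilute a small hard instance in a large random one and extract a coefficient. We borrow these ideas. In those two works the interpolation degree grows with the system. Here the function is not a polynomial, and the degree is independent of the width.

Isolating one hard term from a linear combination of graph counts is a theme of Curticapean, Dell and Marx (2017). The worst-case lower bounds that we transfer are due to Valiant (1979) and Marx (2010).

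## 3 The Expected Output at Finite Width

We consider bias-free MLPs with $L\ge2$ hidden layers and $n\times n$ weight matrices,

$$z^{(1)}=n^{-1/2}W^{(1)}x,\qquad z^{(\ell+1)}=n^{-1/2}W^{(\ell+1)}\sigma(z^{(\ell)}),\qquad F(W)=\mathbb E_{x\sim\mathcal N(0,I_n)}\big[z^{(L+1)}_1\big].$$

A *random network* has i.i.d. $\mathcal N(0,1)$ weights. Other weight variances, including the He initialization used by Wu et al., are obtained by rescaling the argument of $\sigma$ and the output.

We write $Z,Z_1,\dots$ for independent standard Gaussians and $\mathrm{He}_k$ for the monic Hermite polynomials. The centered Gaussian with covariance $K$ has expectation $\langle\cdot\rangle_K$ and density $\varphi_K$. The infinite-width kernel of two independent inputs is

$$K^{(1)}=I_2,\qquad K^{(\ell+1)}_{\alpha\beta}=\langle\sigma(z_\alpha)\sigma(z_\beta)\rangle_{K^{(\ell)}},\qquad \alpha,\beta\in\{1,2\}.$$

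We call $\sigma$ *admissible* if it is Lipschitz, not affine, and

$$\mu:=\mathbb E\,\sigma(Z)\ne0,\qquad \chi:=\prod_{\ell=3}^L\langle\sigma'(z_1)\rangle_{K^{(\ell)}}\neq0 .$$

ReLU, LeakyReLU, GeLU, softplus and the logistic sigmoid are admissible at every weight variance. Some such condition is needed, because $F\equiv0$ for odd $\sigma$. From now on $\sigma$ is admissible.

Since $\sigma(z_1)$ and $\sigma(z_2)$ are linearly independent functions, every $K^{(\ell)}$ is positive definite by induction. Since $\sigma$ is not a polynomial, we can fix $p\ge7$ with $s_p:=\mathbb E[\sigma(Z)\mathrm{He}_p(Z)]\ne0$. We also put $v=\operatorname{Var}\sigma(Z)$ and

$$\hat\sigma_k(\xi)=\frac{1}{\sqrt{k!}}\,\mathbb E_Z\big[\sigma(\mu\xi+\sqrt v Z)\,\mathrm{He}_k(Z)\big].$$

Let $\gamma_k\le1$ be the largest number with $\mathbb P(|\hat\sigma_k(\xi)|<\gamma_k)\le0.01$ for standard Gaussian $\xi$. Appendix F shows that $\gamma_k>0$, and that $\gamma_k=\Omega(k^{-5/4})$ for ReLU and LeakyReLU.

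An *$\varepsilon$-oracle* at width $n$ is a possibly randomized procedure that reads the weights rounded to some number $b$ of binary places. For a random network, it returns $F(W)$ within $\varepsilon$ with probability at least $0.99$. An estimator with mean squared error $\varepsilon^2/100$ is an example.

An *instance* $\mathcal I$ consists of $m$ constraints on variables with values in $[q]=\{1,\dots,q\}$. Each constraint lists the allowed pairs of values for two distinct variables, and every variable occurs in some constraint. The number of solutions is $\#\mathcal I\le q^{2m}$.

Throughout, $n$ is large and constants depend only on $\sigma$ and $L$. We fix a sufficiently small constant $c\in(0,1/20]$. The coefficient of $t^j$ in a power series $\phi$ is $[t^j]\phi$.

## 4 Feynman Diagrams for Planted Neurons

We reserve $N=\lfloor n^{1/16}\rfloor$ neurons of the first layer and prescribe their covariance and outgoing weights. A *plant* is a pair $(a,\Sigma)$ with $a\in\mathbb R^N$, $\|a\|_1\le1$, and $\Sigma$ symmetric with $\|\Sigma-I\|_F\le n^{-1/2}$. Its moments are

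$$M_k(a,\Sigma)=\mathbb E[S^k],\qquad S=\sum_{j=1}^Na_j\sigma(y_j),\qquad y\sim\mathcal N(0,\Sigma).$$

By Minkowski's inequality, $\|S\|_{L^r}=O(\sqrt r)$ for all $r\geq1$.

### 4.1 The Feynman Rules for Planted Moments

Gaussian densities satisfy $\partial_\vartheta\varphi_{I+\vartheta A}=\frac12\sum_{ij} A_{ij}\partial_i\partial_j\varphi_{I+\vartheta A}$ (Price, 1958). Therefore

$$[\vartheta^d]\,M_k(a,I+\vartheta A)=\frac1{d!}\Big(\frac12\sum_{i,j}A_{ij}\partial_{\tau_i}\partial_{\tau_j}\Big)^d\,\mathbb E\Big[\Big(\sum_ja_j\sigma(Z_j+\tau_j)\Big)^k\Big]\Big|_{\tau=0}.\tag{1}$$

Expanding (1) gives a sum of diagrams with the following rules.

(i) Each of the $k$ factors is a vertex with a neural index $j$ and weight $a_j$.

(ii) Vertices with equal index are attached to one propagator, the Gaussian expectation over $Z_j$.

(iii) Each of the $d$ lines carries a factor $A_{ij}$ and acts as a derivative on the propagators at its ends.

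(iv) All neural indices are summed.

The matrix $A$ need not be positive semidefinite. This freedom lets us remove all diagrams but one.

**Theorem 1.** *Let $\mathcal I$ be an instance, put $k=2m$ and $d=pm$, and suppose that $2^pk^2q^2\le N$. In polynomial time one can construct an integer $J\le2^pkq^2$ and, for $R=1,\dots,k$, rational vectors $a^R$ with $\|a^R\|_1=1$, symmetric integer matrices $A^R$ with entries bounded by $p$, and rationals $w_R$ with $|w_R|\le k^k$, such that*

$$\sum_{R=1}^kw_R\,[\vartheta^d]\,M_k(a^R,I+\vartheta A^R)=k!\,(2^ps_p/J)^k\;\#\mathcal I.\tag{2}$$

*Proof.* We first build the graph that is to survive. Take one node per constraint. For each variable, join the constraints containing it along a path, whose edges will carry the value of that variable. Add a path of dummy edges through all nodes. All degrees are now at most $6<p$. Take a second copy of this graph with only dummy edges, and join each node to its copy by enough dummy edges to make both degrees $p$. The result is a connected loopless $p$-regular multigraph $H$ with $k$ nodes and $d$ edges.

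Dummy edges always carry the value 1. Each allowed pair of a constraint then labels the edges at its node $u$. Let $T_u$ be the list of these labellings, with repetitions. For a node in the second copy, $T_u$ contains only the all-one labelling. The solutions of $\mathcal I$ correspond bijectively to choices of one entry per list that agree on every edge.

Introduce a variable $X_{u,e,i}$ for every edge $e$, endpoint $u$ of $e$ and value $i\in[q]$, and put

$$Q=\sum_u\sum_{t\in T_u}\prod_{e\ni u}X_{u,e,t(e)},\qquad \mathcal D=\sum_{e=\{u,u'\}}\sum_{i\in[q]}\frac{\partial^2}{\partial X_{u,e,i}\,\partial X_{u',e,i}}.$$

A monomial of $Q^k$ has degree $2d$. It is annihilated by $\mathcal D^d$ unless its degrees in $X_{u,e,i}$ and $X_{u',e,i}$ agree for all $e$ and $i$. In that case adjacent nodes contribute equally many factors. As $H$ is connected and has $k$ nodes, each node contributes exactly one factor, and the labellings agree on all edges. Each such choice occurs $k!$ times in $Q^k$ and is mapped to $d!$. Hence

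$$\frac1{d!}\mathcal D^dQ^k=k!\,\#\mathcal I.\tag{3}$$

Next we realize $Q$ by neurons. For each term $X_1\cdots X_p$ in the sum defining $Q$ and each $\epsilon\in\{\pm1\}^p$, form the sign $\prod_i\epsilon_i$ and the linear form $\sum_i\epsilon_iX_i$. Enumerate these pairs as $(\zeta_j,b_j)$, $j\le J$. The smooth function $\bar\sigma(t)=\mathbb E\sigma(Z+t)$ has $\bar\sigma^{(p)}(0)=s_p$. The sum over $\epsilon$ removes all Taylor terms of degree below $p$, so

$$\sum_j\zeta_j\,\bar\sigma(b_j(X))=2^ps_p\,Q(X)+O(|X|^{p+1})\qquad(X\to0).\tag{4}$$

Use $R$ neurons $(j,r)$, $r\le R$, for each $j$, and set

$$a^R_{(j,r)}=\frac{\zeta_j}{JR},\qquad A^R_{(j,r),(j',r')}=\mathcal D(b_jb_{j'}),$$

with zeros for the unused neurons. By the chain rule, (1) equals $\mathcal D^dU_R(0)/d!$, where

$$U_R(X)=\mathbb E\Big[\Big(\frac1R\sum_{r=1}^R\frac1J\sum_j\zeta_j\,\sigma(Z_{j,r}+b_j(X))\Big)^k\Big].$$

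This is the $k$-th moment of an average of $R$ i.i.d. variables. By the moment-cumulant formula, it is a polynomial in $1/R$ of degree less than $k$, with constant term $(J^{-1}\sum_j\zeta_j\bar\sigma(b_j))^k$. The Lagrange weights $w_R=\prod_{R'\ne R}R/(R-R')$ extract that term. Now (3) and (4) give (2). ∎

### 4.2 Planting into a Random Network

Let $G$ be a random network and fix a plant. The *planted* neurons are $P_2=P_{L+1}=\{1\}$ and $P_\ell=[N]$ in all other layers. The remaining neurons form the *bulk*. For $\rho\in[0,1]$ and $\lambda\in[0,1/n]$ we define a network $W(\rho,\lambda)$.

In the first layer, put $V=G^{(1)}G^{(1)\top}$, $I_\rho=\rho I_N\oplus I_{n-N}$ and

$$V_\rho=I_\rho VI_\rho+n(1-\rho^2)(\Sigma\oplus0),\qquad W^{(1)}=V_\rho^{1/2}V^{-1/2}G^{(1)}.\tag{5}$$

In the later layers, only the planted columns change:

$$W^{(\ell+1)}_{ij}=\begin{cases}G^{(\ell+1)}_{ij},&j\notin P_\ell,\\ \rho\,G^{(\ell+1)}_{ij}+\sqrt n\,g^{(\ell)}_j\,\mathbf 1\{i\in P_{\ell+1}\},&j\in P_\ell,\end{cases}\tag{6}$$

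where $g^{(1)}_j=\lambda a_j$ and $g^{(\ell)}_j=1/(n|P_\ell|)$ for $\ell\ge2$. We write $F(\rho,\lambda)=F(W(\rho,\lambda))$, and $\|\cdot\|_2$ for the $L^2$ norm over $G$.

At $(\rho,\lambda)=(1,0)$ the network is $G$. At $\rho=0$ the planted first-layer neurons are independent of the bulk, and the signal $\lambda S$ travels to the output along the planted neurons. The next three theorems describe the random end of this path, the path itself, and the planted end. They hold uniformly in the plant and in $\lambda$.

**Theorem 2.** *For $1-n^{-4}\le\rho\le1$, the law of $W(\rho,\lambda)$ is within total variation distance $O(n^{-1/4})$ of that of a random network.*

*Proof.* See Appendix B. ∎

The parameter $\rho$ enters each layer as a small correction to the covariance of a propagator, that is, as a quadratic vertex. Each power of $\rho$ therefore costs a power of the width.

**Theorem 3.** *Let $D\le n^c$ and $r_j=1-j/(3Dn^4)$. Let $\pi$ be the polynomial of degree less than $D$ that agrees with $F(\cdot,\lambda)$ at $r_1,\dots,r_D$. Then for every $\rho\in[0,1]$,*

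$$\|F(\rho,\lambda)-\pi(\rho)\|_2\le n^{-D/17}\prod_{j=1}^D|\rho-r_j|+n^{-5D}.$$

*Proof.* See Appendix C. ∎

At the planted end, the bulk contributes only factors that do not depend on the plant.

**Theorem 4.** *Let $k\ge2$ and $8k\le D\le n^c$. There are random variables $c_0,\dots,c_{D-1}$, which are functions of $G$ not depending on the plant or on $\lambda$, such that*

$$\Big\|F(0,\lambda)-n^{1-L}\sum_{j<D}c_j\lambda^jM_j(a,\Sigma)\Big\|_2\le n^{-3D/4}.$$

*If $\gamma_k\ge n^{-c}$, then $\mathbb P(|c_k|<n^{-k})\le0.02$.*

*Proof.* See Appendix D. ∎

The unknown factor $c_k$ cancels in the ratio of two plants. Combining the four theorems gives our main result.

**Theorem 5.** *There is a constant $C=C(\sigma,L)$ and a randomized algorithm with the following property. Given an instance $\mathcal I$, a width $n\ge(2mq/\gamma_{2m})^C$ and an $n^{-Cm}$-oracle at that width, it outputs $\#\mathcal I$ with probability at least $2/3$. It makes $\mathrm{poly}(m)$ oracle calls and runs in time $\mathrm{poly}(n,b)$, where the degree of the polynomial does not depend on $m$.*

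*Proof.* See Appendix E. ∎

## 5 Applications

We now apply Theorem 5 in two ranges of accuracy.

### 5.1 Absence of Polylogarithmic Estimators

With one hidden ReLU layer, the expected output is

$$F(W)=\frac1{n\sqrt{2\pi}}\sum_jW^{(2)}_{1j}\,\big\|W^{(1)}_{j\cdot}\big\|,$$

which can be evaluated in time $\mathrm{poly}(n,\log(1/\varepsilon))$. One more layer makes the problem hard, even for typical weights.

**Theorem 6.** *Let $\sigma$ be ReLU or LeakyReLU, $L\ge2$ and $\delta>0$. Computing $F(W)$ within $\exp(-n^\delta)$ on 99% of random networks is #P-hard under randomized polynomial-time Turing reductions. In particular, no algorithm attains mean squared error $\varepsilon^2$ in time $\mathrm{poly}(n,\log(1/\varepsilon))$ unless $\mathrm{BPP}=\mathrm P^{\#\mathrm P}$.*

*Proof.* Computing $\#\mathcal I$ for $q=2$ includes #2SAT, which is #P-complete (Valiant, 1979). Since $\gamma_{2m}=\Omega(m^{-5/4})$, some $n=\mathrm{poly}(m)$ satisfies both $n\ge(4m/\gamma_{2m})^C$ and $n^\delta\ge Cm\log n$. Apply Theorem 5. ∎

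### 5.2 The Cost of Polynomial Accuracy

The randomized exponential time hypothesis (ETH) asserts that for some $s>0$, no bounded-error algorithm decides 3SAT on $\nu$ variables in time $O(2^{s\nu})$.

We use the theorem of Marx (2010) in the form given by Cohen-Addad et al. (2021). Under ETH there is a constant $\alpha_0>0$ with the following property. For every fixed graph of treewidth $w\ge2$, the satisfiability of instances with that constraint graph cannot be decided in time $O(q^{\alpha_0w/\log w})$. The proof is a reduction from 3SAT, so it applies to randomized algorithms under the randomized ETH.

**Theorem 7.** *Assume the randomized ETH, and let $\sigma$ be admissible and $L\ge2$. There is $c'>0$ such that, for every sufficiently large fixed $\kappa$, no randomized algorithm with running time $O(n^{c'\kappa/\log\kappa})$ is an $n^{-\kappa}$-oracle at all large widths.*

*Proof.* Suppose that an $n^{-\kappa}$-oracle runs in time $O(n^t)$, so that we may take $b=O(n^t)$. Put $m=\lfloor\kappa/C\rfloor$. Theorem 5 decides all instances with at most $m$ constraints in time $q^{O(t+1)}$, up to a factor depending on $\kappa$. (Constraints can be repeated to reach exactly $m$.) There are cubic expanders with at most $m$ edges and treewidth $\Omega(m)$. Hence $t+1=\Omega(\kappa/\log\kappa)$. ∎

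Sampling reaches accuracy $n^{-\kappa}$ with $O(n^{2\kappa+2})$ arithmetic operations. Under the randomized ETH, access to the weights can therefore improve its exponent by at most a factor $O(\log\kappa)$.

## 6 Limitations

We do not close the factor $\log\kappa$ in Theorem 7. It comes from the worst-case bound, since the accuracy exponent in Theorem 5 is linear in $m$. A lower bound $q^{\Omega(m)}$ for counting solutions would give $\varepsilon^{-\Omega(1)}$.

Our constants are large, so the results concern high orders of accuracy. They do not restrict the low-order estimators tested by Wu et al. (2026). We treat bias-free MLPs of fixed depth with Gaussian weights and inputs, and we have not optimized the success rate of 99%. For GeLU and sigmoid we prove Theorem 7 but not Theorem 6, whose proof needs a polynomial lower bound on $\gamma_k$.

## References

- Aaronson, S. and Arkhipov, A. The computational complexity of linear optics. *Theory of Computing*, 2013.
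- Banta, I., Cai, T., Craig, N. and Zhang, Z. Structures of neural network effective theories. *Phys. Rev. D*, 2024.
- Boix-Adserà, E., Brennan, M. and Bresler, G. The average-case complexity of counting cliques in Erdős–Rényi hypergraphs. *FOCS*, 2019.
- Bouland, A., Fefferman, B., Landau, Z. and Liu, Y. Noise and the frontier of quantum supremacy. *FOCS*, 2021.
- Bouland, A., Datta, I., Fefferman, B. and Hernández, F. Exponential improvements to the average-case hardness of BosonSampling. *FOCS*, 2025.
- Cohen-Addad, V., Colin de Verdière, É., Marx, D. and de Mesmay, A. Almost tight lower bounds for hard cutting problems in embedded graphs. *J. ACM*, 2021.
- Curticapean, R., Dell, H. and Marx, D. Homomorphisms are a good basis for counting small subgraphs. *STOC*, 2017.
- Dyer, E. and Gur-Ari, G. Asymptotics of wide networks from Feynman diagrams. *ICLR*, 2020.
- Gamarnik, D. and Kızıldağ, E. Computing the partition function of the Sherrington–Kirkpatrick model is hard on average. *Ann. Appl. Probab.*, 2021.
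- Gemmell, P. and Sudan, M. Highly resilient correctors for polynomials. *Inf. Process. Lett.*, 1992.
- Guillen, M., Misof, P. and Gerken, J. E. Finite-width neural tangent kernels from Feynman diagrams. arXiv:2508.11522, 2025.
- Hanin, B. Random fully connected neural networks as perturbatively solvable hierarchies. *JMLR*, 2024.
- Lipton, R. New directions in testing. In *Distributed Computing and Cryptography*, 1991.
- Marx, D. Can you beat treewidth? *Theory of Computing*, 2010.
- Price, R. A useful theorem for nonlinear devices having Gaussian inputs. *IRE Trans. Inf. Theory*, 1958.
- Roberts, D. A., Yaida, S. and Hanin, B. *The Principles of Deep Learning Theory*. Cambridge University Press, 2022.
- Szegő, G. *Orthogonal Polynomials*. 4th ed., AMS, 1975.
- Valiant, L. The complexity of enumeration and reliability problems. *SIAM J. Comput.*, 1979.
- Wu, W., Lecomte, V., Winer, M., Robinson, G., Hilton, J. and Christiano, P. Estimating the expected output of wide random MLPs more efficiently than sampling. arXiv:2605.05179, 2026.
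- Yaida, S. Non-Gaussian processes and neural networks at finite widths. *MSML*, 2020.

## A Propagators and Interpolation

The first lemma bounds the sum of all insertions of a quadratic vertex into a propagator.

**Lemma 8.** *There is an absolute constant $c_*>0$ with the following property in every dimension. Let $K$ be real positive definite, and let $\Delta$ be complex symmetric with $\|K^{-1/2}\Delta K^{-1/2}\|_F\le c_*$. Then $\Lambda=\varphi_{K+\Delta}/\varphi_K$, defined by holomorphic continuation in $\Delta$, satisfies $\langle|\Lambda|^2\rangle_K\le2$.*

*Proof.* We may take $K=I$. With $B=(I+\Delta)^{-1}$, a Gaussian integral gives

$$\langle|\Lambda|^2\rangle_I=|\det B|\,\det(2\operatorname{Re}B-I)^{-1/2}.$$

The trace norm of $B-I+\Delta$ is $O(\|\Delta\|_F^2)$. The logarithms of the two factors are therefore $-\operatorname{Re}\operatorname{tr}\Delta$ and $+\operatorname{Re}\operatorname{tr}\Delta$, up to $O(\|\Delta\|_F^2)$. ∎

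Let $\pi_\phi$ be the interpolant of a function $\phi$ at $D$ real nodes $t_j$. We use two standard facts.

- **(I1)** If the nodes lie in $[0,1]$ and are $1/(3D)$-separated, then the coefficients of $\pi_\phi$ are at most $(2D)^{O(D)}\max_j|\phi(t_j)|$. This follows from Lagrange's formula.
- **(I2)** If $\phi$ is holomorphic within distance $r$ of the convex hull of $t$ and the nodes, then $|\phi(t)-\pi_\phi(t)|\le r^{-D}\sup|\phi|\prod_j|t-t_j|$. This follows from the divided-difference remainder and Cauchy's estimate.

We also need a stable form of Berlekamp–Welch decoding.

**Lemma 9.** *Let $t_i=i/(3D)$ for $1\le i\le3D$. Suppose that an unknown real polynomial $\pi$ of degree less than $D$ satisfies $|y_i-\pi(t_i)|\le\eta$ for at least $2D$ indices $i$. From the rationals $y_i$ and $\eta$, one can compute the coefficients of $\pi$ within $(2D)^{O(D)}\eta$ in polynomial time.*

*Proof.* By linear programming, find a monic polynomial $E$ of degree $D$ and a polynomial $U$ of degree less than $2D$ such that, for all $i$,

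$$|E(t_i)|\le1,\qquad |U(t_i)-y_iE(t_i)|\le\eta.$$

One solution is $U=\pi E$, with $E$ vanishing at $D$ nodes that include the bad ones.

For any solution, $|U-\pi E|\le2\eta$ at $2D$ nodes. By (I1), $|E(t_i)|\,|y_i-\pi(t_i)|\le(2D)^{O(D)}\eta$ at every node. Each root of $E$ is closer than $1/(6D)$ to at most one node, so at least $2D$ nodes have $|E(t_i)|\ge(6D)^{-D}$. Interpolate the $y_i$ at $D$ of these nodes and apply (I1). ∎

## B Proof of Theorem 2

We bound the relative entropy layer by layer and apply Pinsker's inequality.

In (6), at most $nN$ entries are multiplied by $\rho$, and the added matrix has squared Frobenius norm at most $N/n$. The relative entropy is $O(nN(1-\rho)^2+N/n)=O(n^{-1/2})$.

In (5), the matrix $V^{-1/2}G^{(1)}$ is Haar orthogonal and independent of $V$. It is therefore enough to compare $V_\rho$ with $V$. The density of $V$ is proportional to $(\det V)^{-1/2}e^{-\operatorname{tr}V/2}$. The affine map $V\mapsto V_\rho$ preserves positive definiteness and has Jacobian $\rho^{N(n+1)}$. Hence

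$$\mathrm{KL}(V_\rho\,\|\,V)=-N(n+1)\log\rho+\tfrac12\mathbb E\operatorname{tr}(V_\rho-V)+\tfrac12\mathbb E\log\frac{\det V_\rho}{\det V}.$$

We have $V_\rho\preceq I_\rho(V+\eta I)I_\rho$ with $\eta=2n(1-\rho^2)/\rho^2=O(n^{-3})$. Thus $\operatorname{tr}(V_\rho-V)\le n\eta$. By Hadamard's inequality, the ratio of determinants is at most $\prod_i(1+\eta(V^{-1})_{ii})$.

The number $1/(V^{-1})_{ii}$ is the squared distance of row $i$ of $G^{(1)}$ from the span of the other rows, so it has the law of $Z^2$. Finally,

$$\mathbb E\log(1+\eta/Z^2)\le\frac1{\sqrt{2\pi}}\int_{\mathbb R}\log(1+\eta/t^2)\,dt=\sqrt{2\pi\eta}.$$

So this layer also has relative entropy $O(n^{-1/2})$. ∎

## C Proof of Theorem 3

### C.1 The Layer Recursion for Two Inputs

Given $G$, the first-layer preactivations of $W(\rho,\lambda)$ have law $\mathcal N(0,V_\rho/n)$. We realize this law by computing $z=n^{-1/2}G^{(1)}x$ and replacing its planted part $z_{P_1}$ by $\rho z_{P_1}+\sqrt{1-\rho^2}\,y$, where $y\sim\mathcal N(0,\Sigma)$ is independent.

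Run two such forward passes $\alpha=1,2$ with the same $G$, independent $(x_\alpha,y_\alpha)$ and parameters $\rho_\alpha\in[0,1]$. Their outputs satisfy

$$\mathbb E[F(\rho_1,\lambda)F(\rho_2,\lambda)]=\mathbb E[f_1f_2].$$

The $f_\alpha$ have bounded fourth moments, by induction over the layers and the linear growth of $\sigma$. Write $\sigma^{(\ell)}_{j,\alpha}=\sigma(z^{(\ell)}_{j,\alpha})$ and

$$\widehat K^{(1)}_{\alpha\beta}=\frac{x_\alpha\cdot x_\beta}n,\qquad\widehat K^{(\ell+1)}_{\alpha\beta}=\frac1n\sum_{j\notin P_\ell}\sigma^{(\ell)}_{j,\alpha}\sigma^{(\ell)}_{j,\beta}.$$

After averaging over $G$ and the $y_\alpha$, the inputs and preactivations form a Markov chain with Gaussian transitions. In the first layer, the bulk pairs are i.i.d. with covariance $\widehat K^{(1)}$. The planted block is conditionally independent of them, centered, and has covariance

$$\delta_{\alpha\beta}\Sigma_{ij}+\rho_\alpha\rho_\beta\big(\widehat K^{(1)}_{\alpha\beta}\delta_{ij}-\delta_{\alpha\beta}\Sigma_{ij}\big).\tag{7}$$

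In layer $\ell+1$, the conditional mean is $\mathbf 1\{i\in P_{\ell+1}\}\sum_{j\in P_\ell}g_j^{(\ell)}\sigma^{(\ell)}_{j,\alpha}$, which does not involve the $\rho_\alpha$. The conditional covariance is

$$\delta_{ii'}\Big(\widehat K^{(\ell+1)}_{\alpha\beta}+\frac{\rho_\alpha\rho_\beta}n\sum_{j\in P_\ell}\sigma^{(\ell)}_{j,\alpha}\sigma^{(\ell)}_{j,\beta}\Big).\tag{8}$$

Let $\mathcal G_0$ be the event that

$$\|\widehat K^{(\ell)}-K^{(\ell)}\|\le C_\ell n^{-1/4}\quad(\ell\le L+1),\qquad \Big|\frac1n\sum_{j\notin P_1}\sigma^{(1)}_{j,\alpha}-\mu\Big|\le C_2n^{-1/4}\quad(\alpha=1,2).$$

Let $\mathcal G\subset\mathcal G_0$ require in addition that all planted hidden preactivations are at most $n^{1/16}$ in absolute value.

For suitable constants $C_\ell$ we have $\mathbb P(\mathcal G^c)\le e^{-n^{1/9}}$. To see this, suppose that the conditions hold before some layer. The bulk pairs in that layer are then i.i.d. Gaussian with covariance $K^{(\ell)}+O(n^{-1/4})$. Gaussian expectations are smooth in the covariance near $K^{(\ell)}$, and the summands are subexponential. By Bernstein's inequality, the next bulk conditions fail with probability $e^{-\Omega(\sqrt n)}$. The same bound applies to the inputs. The planted preactivations have bounded conditional mean and variance, so their condition fails with probability $e^{-\Omega(n^{1/8})}$.

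Define $\mathcal R(\rho_1,\rho_2)=\mathbb E[f_1f_2\mathbf 1_{\mathcal G}]$. By Cauchy–Schwarz,

$$\big|\mathbb E[F(\rho_1,\lambda)F(\rho_2,\lambda)]-\mathcal R(\rho_1,\rho_2)\big|\le e^{-n^{1/10}}.\tag{9}$$

### C.2 Power Counting

Let $\mathbb E_0$ refer to the chain at $\rho_1=\rho_2=0$, and let $\Lambda_\ell$ be the ratio of the transition densities into layer $\ell$. Then

$$\mathcal R(\rho_1,\rho_2)=\mathbb E_0\Big[f_1f_2\,\mathbf 1_{\mathcal G}\prod_{\ell=1}^{L+1}\Lambda_\ell\Big].\tag{10}$$

Suppose that the conditions of $\mathcal G$ hold before a given layer. The matrix multiplying $\rho_\alpha\rho_\beta$ then has Frobenius norm $O(\sqrt N\,n^{-1/4})=O(n^{-7/32})$ in (7), and $O(\sqrt n\,Nn^{1/8}/n)=O(n^{-5/16})$ in (8). The unperturbed covariances have eigenvalues bounded below. So Lemma 8 applies for all complex $|\rho_\alpha|\le n^{1/16}$.

Conditioning layer by layer gives $\mathbb E_0[\mathbf 1_{\mathcal G}\prod_\ell|\Lambda_\ell|^2]\le2^{L+1}$. By Cauchy–Schwarz and Morera's theorem, (10) extends $\mathcal R$ to a holomorphic function of size $O(1)$ on this polydisc.

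The functional $\nu:\phi\mapsto\phi(\rho)-\pi_\phi(\rho)$ is a finite combination of evaluations in $[0,1]$, with total absolute weight $n^{O(D)}$. Apply it to both arguments in (9), and use (I2) twice with $r=n^{1/16}-1$. This gives

$$\|F(\rho,\lambda)-\pi(\rho)\|_2^2\le O(1)\,(n^{1/16}-1)^{-2D}\prod_j|\rho-r_j|^2+n^{O(D)}e^{-n^{1/10}}.$$

Since $D\le n^{1/20}$, the theorem follows. ∎

## D Proof of Theorem 4

At $\rho=0$ no planted neuron feeds into the bulk. For $\ell\ge2$ and $j\in P_\ell$, let

$$\omega_j^{(\ell)}=n^{-1/2}\sum_{i\notin P_{\ell-1}}G^{(\ell)}_{ji}\sigma(z^{(\ell-1)}_i),\qquad \omega=\omega^{(2)}_1.$$

Condition on two inputs and on the weights of the bulk network, which determine $\mathcal G_0$. The pairs $(\omega^{(\ell)}_{j,1},\omega^{(\ell)}_{j,2})$ are then independent Gaussians with covariances $\widehat K^{(\ell)}$.

### D.1 Transport to the Output

Suppose that the activation of the planted neuron in layer 2 is set to $h$. The planted preactivations in layer $\ell\ge3$ are then $\omega_j^{(\ell)}+t_\ell(h)$, where

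$$t_3(h)=\frac hn,\qquad t_{\ell+1}(h)=\frac1{nN}\sum_{j=1}^N\sigma\big(\omega^{(\ell)}_j+t_\ell(h)\big).$$

Hence $t_{L+1}(h)-t_{L+1}(0)=n^{1-L}h\prod_{\ell=3}^L\chi_\ell(h)$, with the bounded difference quotients

$$\chi_\ell(h)=\frac1N\sum_{j=1}^N\int_0^1\sigma'\big(\omega_j^{(\ell)}+(1-\theta)t_\ell(0)+\theta t_\ell(h)\big)\,d\theta .$$

Work on $\mathcal G_0$ and condition also on the earlier layers. Then $\chi_\ell(h)$ has variance $O(1/N)$. Its mean is $\langle\sigma'\rangle_{K^{(\ell)}}+O(n^{-1/4}+|t_\ell(0)|+|t_\ell(h)|)$, by the total variation distance between Gaussians. Moreover, $t_\ell(h)$ has conditional $L^2$ norm $O((1+|h|)/n)$.

Put $\psi(w)=\sigma(w)\prod_{\ell=3}^L\chi_\ell(\sigma(w))$. This random function does not depend on the first row of $G^{(2)}$. It satisfies

$$|\psi(w)|=O(1+|w|),\qquad \mathbb E\big[\,|\psi(w)-\chi\sigma(w)|\;\big|\;\text{inputs, bulk}\big]=O\big(n^{-1/32}(1+|w|)^2\big),\tag{11}$$

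where the second bound holds on $\mathcal G_0$. With $\Psi(s)=\mathbb E_x\,\psi(\omega+s)$ we obtain

$$F(0,\lambda)=F_0+n^{1-L}\,\mathbb E_y\Psi(\lambda S),\tag{12}$$

where neither $F_0$ nor $\Psi$ depends on the plant or on $\lambda$.

### D.2 Polynomial Approximation

For real $s=(s_1,s_2)$, the expectation $\mathbb E[\Psi(s_1)\Psi(s_2)]$ equals

$$\mathbb E\Big[\mathbf 1_{\mathcal G_0}\int\psi_1(w_1)\psi_2(w_2)\,\varphi_{\widehat K^{(2)}}(w-s)\,dw\Big]\tag{13}$$

up to an error $e^{-n^{1/10}}(1+|s_1|)(1+|s_2|)$. Here $\psi_\alpha$ belongs to input $\alpha$. For complex $s$ we have

$$|\varphi_K(w-s)|=\varphi_K(w-\operatorname{Re}s)\exp\big(\tfrac12\operatorname{Im}s^\top K^{-1}\operatorname{Im}s\big).\tag{14}$$

So (13) is entire, and is $O((1+|s_1|)(1+|s_2|))$ when $|\operatorname{Im}s_\alpha|\le1$.

Let $\sum_{j<D}c_js^j$ interpolate $\Psi$ at the points $i/(Dn)$, $1\le i\le D$. As in Appendix C.2, now with $r=1$, we get for all real $s$

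$$\Big\|\Psi(s)-\sum_{j<D}c_js^j\Big\|_2\le O(1+|s|)\,(|s|+1/n)^D+\big(n(1+|s|)\big)^{O(D)}e^{-n^{1/10}/2}.$$

Substitute $s=\lambda S$ and average over $y$. The moment bound on $S$ makes the right-hand side at most $O(\sqrt D/n)^D\le n^{-3D/4}$. Absorbing $F_0$ from (12) into $c_0$ proves the first claim.

### D.3 The Size of $c_k$

Let $\xi=(n-N)^{-1/2}\sum_{i>N}G^{(2)}_{1i}$, a standard Gaussian. Condition on the inputs, the bulk and $\xi$. On $\mathcal G_0$, the pair $(\omega_1,\omega_2)$ then has means $(\mu+O(n^{-1/4}))\xi$ and covariance $vI_2+O(n^{-1/4})$. We therefore compare $\Psi$ with

$$\bar\Psi(s)=\chi\,\mathbb E_Z\,\sigma(\mu\xi+\sqrt vZ+s),\qquad[s^k]\bar\Psi=\frac{\chi\,\hat\sigma_k(\xi)}{\sqrt{v^kk!}}.$$

Expand $\mathbb E[(\Psi-\bar\Psi)(s_1)(\Psi-\bar\Psi)(s_2)]$ into four terms, and restrict each to $\mathcal G_0$. For $s_\alpha\in[0,1]$ the restriction costs $O(e^{-n^{1/10}})$. Each term is the expectation of an integral as in (13). Its two factors are $\psi_\alpha$ or $\chi\sigma$, and its Gaussian density has mean and covariance of the form just described.

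Let $T=\sqrt{vk}$ and take complex $|s_\alpha|\le T$. For these densities the exponential in (14) is $O(e^k)$, because $kn^{-1/4}\le1$. We make two replacements in each term.

- Replace $\psi_\alpha$ by $\chi\sigma$. By (11), this costs $k^{O(1)}e^kn^{-1/32}$.
- Move the mean and covariance linearly to $\mu\xi(1,1)$ and $vI_2$. The logarithmic derivative of the density along this segment is $O(n^{-1/4}(1+|\xi|+|w-s|)^2)$. So this costs $k^{O(1)}e^kn^{-1/4}$.

After the replacements, the four terms cancel. Their signed sum is therefore an entire function bounded by $k^{O(1)}e^kn^{-1/32}$ on the polydisc of radius $T$.

Let $\nu\phi=[s^k]\pi_\phi$ for the nodes of Appendix D.2, so that $c_k=\nu\Psi$. By (I1), $\nu$ has total absolute weight at most $n^k(2D)^{O(D)}$. If $\phi$ is holomorphic on $|s|\le T$, its Taylor remainder of order $D$ at the nodes is at most $2(nT)^{-D}\sup|\phi|$. Since $8k\le D\le n^c$, this gives

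$$|\nu\phi-[s^k]\phi|\le n^{-1}T^{-k}\sup|\phi|,\qquad|\nu\phi|\le2T^{-k}\sup|\phi|.$$

Apply the second bound to both arguments of the signed sum above. Apply the first to $\bar\Psi$, which is $O((1+|\xi|+T)e^{k/2})$ on the disc. Stirling's formula gives $e^kT^{-2k}=O(\sqrt k)/(v^kk!)$, and so

$$\big\|\sqrt{v^kk!}\,c_k-\chi\hat\sigma_k(\xi)\big\|_2^2\le k^{O(1)}n^{-1/32}.$$

Both $k$ and $1/\gamma_k$ are at most $n^c$, with $c$ small. By Chebyshev's inequality and the definition of $\gamma_k$, with probability at least $0.98$,

$$|c_k|\ge\frac{|\chi|\,\gamma_k}{2\sqrt{v^kk!}}\ge n^{-k}.\qquad∎$$

## E Proof of Theorem 5

Let $k=2m$. All interpolation degrees below are $O(k)$, and we choose $C$ last. We may thus assume that the hypotheses of Theorems 1–4 hold, and that each factor of the form $(kq)^{O(k)}$ below is at most $n^{k/10}$.

Let $M^*=\mathbb E\sigma(Z)^k$, the moment of the plant $a=(1,0,\dots,0)$, $\Sigma=I$. Since $k$ is even, both $M^*$ and $1/M^*$ are at most $k^{O(k)}$.

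### E.1 Computing Planted Moments

Put $B=8p$. We show how to compute $M_k(a,\Sigma)/M^*$ within $n^{-Bk}$, for any plant, with probability at least $3/4$.

Let $D_2=4(B+L+3)k$ and $D_1=20D_2$. Draw one random network $G$, and query the oracle at $W(r_j,\lambda_i)$ for

$$r_j=1-\frac{j}{3D_1n^4}\quad(1\le j\le3D_1),\qquad\lambda_i=\frac{i}{3D_2n}\quad(1\le i\le3D_2).$$

Call an answer wrong if its error exceeds $n^{-5D_1}$. For large $C$, Theorem 2 shows that each answer is wrong with probability at most $0.01+o(1)$. By Markov's inequality, with probability at least $0.91-o(1)$ at most one ninth of the answers are wrong. In that case at least $2D_2$ indices $i$ have at most $D_1$ wrong answers. Call these indices good.

Let $\pi_i$ be the polynomial of Theorem 3 for $\lambda_i$ and $D=D_1$. By Theorems 3 and 4 (the latter with $D=D_2$), Chebyshev's inequality and a union bound, the following hold for all $i,j$ with probability $1-o(1)$:

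$$|F(r_j,\lambda_i)-\pi_i(r_j)|\le n^{-4D_1-D_1/20},\qquad|F(0,\lambda_i)-\pi_i(0)|\le n^{-D_1/20},$$

$$\Big|F(0,\lambda_i)-n^{1-L}\sum_{l<D_2}c_l\lambda_i^lM_l(a,\Sigma)\Big|\le n^{-D_2/2}.$$

For each $i$, apply Lemma 9 in the variable $t=n^4(1-\rho)$, and evaluate the result at $t=n^4$. If the decoder fails, return zero. For good $i$, this gives $F(0,\lambda_i)$ within $k^{O(k)}n^{-D_1/20}\le n^{-D_2/2}$.

Apply Lemma 9 to these values in the variable $t=n\lambda$, and read off the coefficient of $\lambda^k$. The result $Y$ satisfies

$$|Y-n^{1-L}c_kM_k(a,\Sigma)|\le k^{O(k)}n^{k-D_2/2}\le n^{-D_2/4}.$$

Repeat this with the same $G$ and the plant defining $M^*$, which gives $Y^*$. With probability at least $0.8-o(1)$, both computations succeed and $|c_k|\ge n^{-k}$. Then

$$\Big|\frac Y{Y^*}-\frac{M_k(a,\Sigma)}{M^*}\Big|\le4n^{L+3k-D_2/4}\le n^{-Bk}.$$

The median of $O(\log k)$ independent runs reduces the failure probability to $1/(6Bk^2)$.

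### E.2 Extracting the Diagram

Take $a^R$ and $A^R$ from Theorem 1. Since $\|A^R\|_F\le pN$, the pair $(a^R,I+\vartheta A^R)$ is a plant for $0\le\vartheta\le1/n$. By Lemma 8 and Cauchy–Schwarz, the function

$$\phi_R(\vartheta)=M_k(a^R,I+\vartheta A^R)/M^*$$

is holomorphic and bounded by $k^{O(k)}$ on $|\vartheta|\le n^{-1/2}$. Put $D=Bk$. On $[0,1/n]$, the Taylor polynomial of $\phi_R$ of degree less than $D$ then has error at most $k^{O(k)}n^{-D/2}$.

Compute $\phi_R$ at the points $j/(Dn)$, $1\le j\le D$, using Appendix E.1, and interpolate. By (I1), this gives $[\vartheta^d]\phi_R$ within $k^{O(k)}n^{d-D/2}\le n^{-3pk}$. Form the combination (2) and multiply by $J^k$. We obtain $\Gamma\cdot\#\mathcal I$ within $n^{-k}$, where

$$\Gamma=k!\,(2^ps_p)^k/M^*,\qquad|\Gamma|\ge n^{-k/10}.$$

The same procedure on an instance with $m$ constraints and exactly one solution gives $\Gamma$ within $n^{-k}$. Since $\#\mathcal I\le q^k\le n^{k/10}$, the quotient of the two results rounds to $\#\mathcal I$. We computed $2Bk^2$ moments, so the total failure probability is at most $1/3$.

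### E.3 Finite Precision

All nodes and plants are rational with $O(\log n)$ bits per entry. Correct oracle answers can be truncated to $\mathrm{poly}(n)$ bits, so both decoding steps take polynomial time.

With probability $1-o(1)$, the singular values of $G^{(1)}$ lie in $[n^{-2},n]$. The lower bound follows from the law of $(V^{-1})_{ii}$ found in Appendix B. On this event, (5) and (6) can be evaluated within $2^{-b-n}$ in time $\mathrm{poly}(n,b)$, from polynomially many bits of $G$.

By Theorem 2, the probability that some entry of a given exact query lies within $2^{-b-n}$ of a rounding boundary is $o(1)$. Outside these events the oracle receives the correctly rounded query. We count all other queries as wrong, which changes only the $o(1)$ terms in Appendix E.1. ∎
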